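# The Margin of Agreement

Claude

*Autonomous unpublished manuscript*

### What learners settle on when they take turns

## Abstract

Leskes' AgreementBoost lets $L$ learners build ensembles in turn, and penalizes their disagreement on unlabeled examples. The generalization bound that motivates it needs ensembles with a large normalized margin. We ask whether the algorithm produces them.

On a finite sample, with exact weak learners, it attains in the limit at least one third of the best margin $\gamma$ available to agreeing ensembles. The constant is sharp for every $L$. The same proof settles the trade-off between the agreement weight $\eta$ and the asymptotic speed, which Leskes left open: on every problem with $\gamma>0$, the upper limit of $T$ times the cost after $T$ rounds lies between $1$ and $9$ times $\eta n_u(L-1)/\gamma^2$, where $n_u$ is the number of unlabeled examples.

Two apparent improvements destroy the guarantee. If each learner optimizes fully during its turn, the ensembles converge in direction to a support vector machine for the $L^2$ norm of the unlabeled sample, which can need exponentially more labels. With unlimited unlabeled examples, the margin can tend to zero even though the learners are almost exact and share a perfect hypothesis.

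# Chapter 1. Introduction

Two climbers are tied together by a short rope, and only one of them moves at a time. They will stay together and they will gain height, but this does not tell us which route they take. The climber whose turn it is feels both the slope and the rope, and the rope pulls towards wherever the other has just gone. The pair may keep to a route that either of them alone would have left.

AgreementBoost [1] ties boosting algorithms together in this way. Each learner in turn adds one hypothesis to its ensemble, so as to reduce its loss on the labeled examples plus a penalty for disagreement on the unlabeled ones. Leskes proves two things:

- Agreeing classifiers with a large margin obey an improved generalization bound [1, Theorem 11].
- If the learners can express a common correct classifier, training error and disagreement tend to zero [1, Theorem 21].

The second result does not supply the hypothesis of the first. An ensemble must be divided by its total weight before the bound applies, and that weight tends to infinity. This paper asks how much margin survives the division.

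## 1.1 Earlier work

Boosting with an agreement term goes back to Collins and Singer [2]. Later theory, such as [3, 4], bounds the complexity of sets of agreeing predictors under explicit norm penalties. We know of no earlier margin guarantee for AgreementBoost.

Much more is known for a single ensemble. AdaBoost attains at least half of the best margin [5, 6], and approaches all of it when its steps are shrunk [7, 8]. The steps of AgreementBoost tend to zero, so one might expect it to maximize the margin. It does not.

The closest results concern AdaBoost on non-separable data. There a hard core of examples restrains the ensemble, much as the unlabeled examples do here. The loss converges at rate $O(1/t)$ with a problem-dependent constant [9, 10], and the remaining examples get a positive margin [8, Section 4]. Those analyses use the fact that each step follows the steepest of all coordinates. In AgreementBoost a learner sees only its own coordinates, and sees them while it lags behind the others.

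## 1.2 Results

Our main tool is an identity that accounts for this lag (Lemma 3). It gives the fraction one third and the rate of convergence (Theorem 4). It also identifies the limit when learners optimize fully (Theorem 5 and Corollary 6).

Chapter 5 shows that one third is sharp (Theorem 7), and that no positive fraction is guaranteed with unlimited unlabeled data (Theorem 9). It ends with a simple modification whose guarantee does not depend on the unlabeled sample.

# Chapter 2. The Algorithm

## 2.1 Preliminaries

Let $H^1,\dots,H^L$, with $L\ge2$, be spaces of $\pm1$-valued hypotheses, each closed under negation. Let $S=\{(x_j,y_j)\}_{j=1}^{n_s}$ be a labeled sample and $U$ a sample of $n_u\ge1$ unlabeled examples. The spaces and samples are finite until Section 5.2. We write $\mathbf E$ for the average over $U$, and put $\langle f,h\rangle=\mathbf E fh$ and $\|f\|_U^2=\mathbf Ef^2$.

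A *team* is a tuple $g=(g^1,\dots,g^L)$ of ensembles $g^l\in\operatorname{span}H^l$. Its mean is $\bar g=\frac1L\sum_lg^l$ and its variance is $V=\frac1L\sum_l(g^l-\bar g)^2$. We use the exponential cost, as in the experiments of [1]. Put $\lambda=\eta n_u$. Up to an additive constant, the cost is $F=E+D$, where

$$E=\sum_lE^l,\qquad E^l=\sum_je^{-y_jg^l(x_j)},\qquad D=\lambda L\,\mathbf E(e^V-1).$$

The *edge* of a function $h$ for learner $l$ is the rate at which $F$ falls when $h$ is added to $g^l$:

$$G^l(h)=\sum_je^{-y_jg^l(x_j)}y_jh(x_j)+2\lambda\big\langle e^V(\bar g-g^l),h\big\rangle.\tag{2.1}$$

As in [1], a *$\delta$-learner*, $0<\delta\le1$, returns a hypothesis whose edge is at least $\delta$ times the best in its space. It is *exact* if $\delta=1$.

> **Algorithm 1: AgreementBoost [1].** Start from $g_0=0$. At step $t=0,1,\dots$, let $l_t=(t\bmod L)+1$.
>
> 1. Obtain a hypothesis $f_t$ from learner $l_t$.
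> 2. Add $\alpha_tf_t$ to its ensemble, with $\alpha_t\ge0$ chosen to minimize $F$.

A *round* consists of $L$ steps. Quantities such as $g_t$ and $F_t$ refer to the state before step $t$. The second derivative of $F$ along a hypothesis of learner $l$ is

$$E^l+\kappa\,\mathbf Ee^V+\frac{4\lambda}L\mathbf E\big[e^V(g^l-\bar g)^2\big]\ \ge\ \kappa,\qquad \kappa=\frac{2\lambda(L-1)}L.\tag{2.2}$$

Consequently

$$F_t-F_{t+1}\ge\tfrac12\kappa\alpha_t^2.\tag{2.3}$$

## 2.2 Formal settings

**Definition 1.**

1. The *weight* $|g^l|$ is the infimum of $\sum_h|\beta_h|$ over all representations $g^l=\sum_{h\in H^l}\beta_hh$. The weight of a team is $\|g\|=(\frac1L\sum_l|g^l|^2)^{1/2}$.
2. The *margin* of a non-zero team is $\theta(g)=\min_{l,j}y_jg^l(x_j)/\|g\|$.
3. A team *agrees* if $g^1=\dots=g^L$ on $U$. The *best agreeing margin* $\gamma$ is the supremum of $\theta$ over non-zero agreeing teams.

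We assume throughout that $\gamma>0$. This holds under the assumption of [1, Theorem 21], since $\gamma$ is at least the margin of any correct classifier in $\bigcap_l\operatorname{conv}H^l$.

We also study a variant in which a learner finishes its work before passing the turn. In *corrective AgreementBoost*, step $t$ replaces $g^{l_t}$ by the minimizer of $F$ over $\operatorname{span}H^{l_t}$. For this variant we assume that $U$ is *determining*: a function in $\sum_l\operatorname{span}H^l$ that vanishes on $U$ is zero. Then $F$ is strongly convex in each $g^l$, so the minimizer exists. We put $\alpha_t=\|g^{l_t}_{t+1}-g^{l_t}_t\|_U$, and (2.3) still holds.

# Chapter 3. One Third of the Margin

In this chapter and the next, implied constants may depend on the problem but not on $t$, and $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. We first show that the disagreement becomes negligible compared with the labeled loss. The splitting of the gradient in the proof follows the decomposition in [9, 10].

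**Lemma 2.** *For both algorithms, $E_t\to0$, $\sqrt{D_t}=O(E_t)$ and $\alpha_t=O(E_t)$. In particular $E_{t+1}/E_t\to1$, and $g_t$ differs from an agreeing team by a team of weight $O(E_t)$.*

*Proof.* Fix a Euclidean norm $|\cdot|_2$ on the finite-dimensional space of teams. The run stays in the convex set $\{F\le F_0\}$, on which the Hessian of $F$ is bounded.

The deviations $(g^l-\bar g)_l$, restricted to $U$, depend linearly on $g$. The penalty $D$ is a smooth, strongly convex function of them, with minimum $0$ at $0$. Hence both $|\nabla D|_2$ and the distance from $g$ to the agreeing teams are $\asymp\sqrt D$.

Clearly $|\nabla E|_2=O(E)$. Moving along an agreeing team of positive margin leaves $D$ unchanged and reduces $E$ at a rate at least proportional to $E$. So $E=O(|\nabla F|_2)$. Together these facts give

$$|\nabla F|_2\asymp E+\sqrt D.$$

In either algorithm, $\alpha_t$ is comparable to the norm of the part of $\nabla F_t$ that belongs to learner $l_t$. The gradient is Lipschitz, and every learner moves once in any $L$ consecutive steps. Therefore

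$$\alpha_t+\dots+\alpha_{t+L-1}\asymp E_t+\sqrt{D_t}.\tag{3.1}$$

By (2.3), $F_t-F_{t+L}\ge c(E_t^2+D_t)$ for some $c\in(0,1)$. It follows that $E_t$, $D_t$ and $\alpha_t$ tend to zero.

Equation (3.1) also gives $|E_{t+L}-E_t|=O(E_t^2+E_t\sqrt{D_t})$. Thus

$$D_{t+L}\le(1-c)D_t+O(E_t^2+E_t\sqrt{D_t})\le(1-c/2)D_t+O(E_t^2).$$

Divide by $E_{t+L}^2$. Since $E_{t+L}/E_t\to1$, the ratio $D_t/E_t^2$ stays bounded. The other claims follow. □

The next lemma describes the effect of taking turns. Apart from a telescoping term, a learner ends its step as far ahead of the mean as it began behind.

**Lemma 3.** *List the ensembles of $g_t$ as $e_0,\dots,e_{L-1}$ in the order of their coming turns. Put*

$$\Xi_t=\frac1L\sum_{i=0}^{L-1}\Big(\frac{L-1}2-i\Big)e_i,\qquad \Delta_t=g^{l_t}_{t+1}-g^{l_t}_t.$$

*Then $\|\Xi_t\|_U=O(E_t)$, and*

$$\bar g_t-g_t^{l_t}=\frac{L-1}{2L}\Delta_t+(\Xi_{t+1}-\Xi_t),\tag{3.2}$$

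$$g_{t+1}^{l_t}-\bar g_{t+1}=\frac{L-1}{2L}\Delta_t-(\Xi_{t+1}-\Xi_t).\tag{3.3}$$

*Proof.* The coefficients in $\Xi_t$ sum to zero, so the bound follows from Lemma 2. After the step the list is $e_1,\dots,e_{L-1},e_0+\Delta_t$. Hence

$$L(\Xi_{t+1}-\Xi_t)=\sum_{i\ge1}e_i-(L-1)e_0-\frac{L-1}2\Delta_t,$$

which is (3.2). The left sides of (3.2) and (3.3) add up to $\frac{L-1}L\Delta_t$, which gives (3.3). □

We can now bound speed and margin in one chain of inequalities.

**Theorem 4.** *Run AgreementBoost with $\delta$-learners and any $\eta>0$. Let $K=\limsup_{T}TF_{LT}$. Then*

$$\frac{\delta}{2+\delta}\,\gamma\ \le\ \sqrt{\frac{\eta n_u(L-1)}K}\ \le\ \liminf_T\theta(g_{LT})\ \le\ \limsup_T\theta(g_{LT})\ \le\ \gamma.$$

*In particular, exact learners attain a margin of at least $\gamma/3$ in the limit, and*

$$\frac{\eta n_u(L-1)}{\gamma^2}\le K\le\frac{9\,\eta n_u(L-1)}{\gamma^2}.$$

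*Proof.* Put $\rho=\delta/(2+\delta)$ and $a_t=\kappa\alpha_t/E_t$. By Lemma 2 the $a_t$ are bounded. The second derivative (2.2) tends to $\kappa$, so the edge of $f_t$ is $(1+o(1))\kappa\alpha_t$.

*The first inequality.* Choose an agreeing team $w$ with $\|w\|=1$ and margin $\gamma$. Let $w^0$ be the common restriction of its members to $U$. Its values lie in $[-1,1]$, because some $w^l$ has weight at most $1$.

Write $l=l_t$. Edges are linear, so $G^l(w^l)\le|w^l|\,G^l(f_t)/\delta$. On the other hand, (2.1) and Lemma 2 give

$$G^l(w^l)\ge\gamma E^l_t+2\lambda\langle\bar g_t-g^l_t,w^0\rangle-O(E_t^3).$$

Substitute (3.2) and use $\langle\Delta_t,w^0\rangle\ge-\alpha_t$. With $\xi_t=2\lambda\langle\Xi_t,w^0\rangle$, division by $E_t$ gives

$$\Big(\frac{|w^{l_t}|}\delta+\frac12\Big)a_t\ \ge\ \gamma\frac{E_t^{l_t}}{E_t}+\frac{\xi_{t+1}-\xi_t}{E_t}-o(1).\tag{3.4}$$

Sum this over $t<LT$. The fractions $E^{l_t}_t/E_t$ add up to $1+o(1)$ in each round. The next term equals $\xi_{t+1}/E_{t+1}-\xi_t/E_t+o(1)$, and $\xi_t/E_t$ is bounded. The right side therefore sums to $\gamma T-o(T)$.

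The coefficients on the left form a vector of Euclidean length at most $\sqrt{LT}(1/\delta+1/2)=\sqrt{LT}/(2\rho)$. By Cauchy–Schwarz,

$$\sum_{t<LT}a_t^2\ge\frac{4\rho^2\gamma^2}LT-o(T).$$

Since $F_t/E_t\to1$, (2.3) gives $1/F_{t+1}-1/F_t\ge a_t^2/(2\kappa)-o(1)$. Hence

$$\frac1{F_{LT}}\ge\frac{\rho^2\gamma^2}{\lambda(L-1)}T-o(T).$$

*The second inequality.* Fix $K'>K$. Let $s_\tau$ be the root mean square of the steps in round $\tau=0,1,\dots$. By (2.3),

$$\lambda(L-1)s_\tau^2\le F_{L\tau}-F_{L(\tau+1)}.$$

Summation by parts gives

$$\lambda(L-1)\sum_{\tau<T}(\tau+1)s_\tau^2\le\sum_{\tau<T}F_{L\tau}\le K'\ln T+O(1).$$

By the triangle inequality and Cauchy–Schwarz,

$$\|g_{LT}\|\le\sum_{\tau<T}s_\tau\le\Big(\sqrt{\frac{K'}{\lambda(L-1)}}+o(1)\Big)\ln T.$$

Every $y_jg^l_{LT}(x_j)$ is at least $-\ln F_{LT}\ge\ln T-O(1)$. Divide, and let $K'$ decrease to $K$.

*The last inequality.* The weight $\|g_t\|$ tends to infinity, because $E_t\to0$. By Lemma 2, $g_t$ is within $o(1)$ of an agreeing team, whose margin is at most $\gamma$. □

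This connects the two halves of [1]. Divide every ensemble by $\sqrt L\|g\|$. The resulting classifiers lie in the convex hulls of their spaces, and their variance on $U$ tends to zero. For every margin parameter below $\rho\gamma/\sqrt L$, the empirical term of [1, Theorem 11] is eventually zero.

# Chapter 4. Learners That Finish Their Turn

A learner that optimizes fully makes at least as much progress in its turn as one that adds a single hypothesis. It nevertheless leads the team to a different kind of classifier.

Let $W=\bigcap_l\operatorname{span}H^l$, with the inner product of $U$. Because $U$ is determining, an agreeing team consists of $L$ copies of one function in $W$. Since $\gamma>0$, there is a unique

$$v^*=\arg\min\big\{\|v\|_U:\ v\in W,\ y_jv(x_j)\ge1\text{ for all }j\big\}.$$

We show that the team secretly performs gradient descent in $W$. The last paragraph of the proof is then the standard argument for the implicit bias of gradient descent [11, 12]. For two identical spaces and a quadratic penalty, the algorithm would be the proximal point method, whose bias is studied in [13].

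**Theorem 5.** *In corrective AgreementBoost, for every $\eta>0$ and every learner $l$,*

$$g^l_t/\|g^l_t\|_U\longrightarrow v^*/\|v^*\|_U.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $W$. Put

$$v_t=\Pi\Big(\bar g_t-\frac2{L-1}\Xi_t\Big),\qquad \mathcal L(v)=\sum_je^{-y_jv(x_j)}\quad(v\in W).$$

By Lemmas 2 and 3, every $g^l_t$ and $g^l_{t+1}$ equals $v_t+O(E_t)$. In particular $\mathcal L(v_t)\asymp E_t$. By (3.3),

$$v_{t+1}-v_t=\frac2{L-1}\Pi\big(g^{l_t}_{t+1}-\bar g_{t+1}\big).$$

After step $t$, every function in $W$ has edge zero for learner $l_t$. By (2.1), and because $e^V=1+O(E_t^2)$, this says that

$$2\lambda\,\Pi\big(g^{l_t}_{t+1}-\bar g_{t+1}\big)=-\nabla\mathcal L(v_t)+O(E_t^2).$$

Therefore

$$v_{t+1}-v_t=-\frac{\nabla\mathcal L(v_t)}{\lambda(L-1)}+O(E_t^2).\tag{4.1}$$

Differentiating along $v^*$ shows that $\|\nabla\mathcal L\|_U\ge\mathcal L/\|v^*\|_U$. So the error in (4.1) is negligible relative to the main term. The Hessian of $\ln\mathcal L$ is bounded and the steps tend to zero. Hence

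$$\ln\mathcal L(v_t)-\ln\mathcal L(v_{t+1})\ge\big(\|v^*\|_U^{-1}-o(1)\big)\|v_{t+1}-v_t\|_U.$$

Since $\mathcal L(v_t)\to0$, we have $\|v_t\|_U\to\infty$. Summing gives

$$\min_jy_jv_t(x_j)\ge-\ln\mathcal L(v_t)\ge\big(\|v^*\|_U^{-1}-o(1)\big)\|v_t\|_U.$$

By uniqueness of $v^*$, every limit point of $v_t/\|v_t\|_U$ is $v^*/\|v^*\|_U$. □

The limit depends on the hypothesis spaces only through their spans. The preference for ensembles of small weight, on which boosting relies, has disappeared. A span argument in the manner of Warmuth and Vishwanathan [14] shows what this can cost.

**Corollary 6.** *Let examples be uniform on $\{\pm1\}^N$, and let $U$ be the whole cube. Let every $H^l$ consist of the coordinates and their negations, and let the label be one of the coordinates. If $1\le n_s\le N/10$, then with probability at least $1/2$ over $S$, the limit classifier of corrective AgreementBoost has error at least $3/32$.*

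*Proof.* Identify a function in $W$ with its vector of coefficients, so that $\|\cdot\|_U$ is the Euclidean norm. The vector $v=v^*$ lies in the span of the labeled points. Let $M$ be the orthogonal projection onto that span, and let coordinate $i$ be the label. Then $v_i^2\le M_{ii}\|v\|_U^2$.

By symmetry the expectation of $M_{ii}$ is at most $n_s/N$. So $M_{ii}\le1/5$ with probability at least $1/2$. In that case $Z=\sum_{k\ne i}v_kx_k$ is non-zero and satisfies $\mathbf EZ^2\ge4v_i^2$. Since $\mathbf EZ^4\le3(\mathbf EZ^2)^2$, the Paley–Zygmund inequality gives $|Z|>|v_i|$ with probability at least $3/16$. On that event the prediction is the sign of $Z$, which is independent of the label. □

A single exact learner finds this target at its first call with probability at least $1-2N2^{-n_s}$. Making it agree correctively with a copy of itself therefore raises the number of labels from $O(\log N)$ to $\Omega(N)$. The original algorithm is protected by Theorem 4, since here $\gamma=1$.

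# Chapter 5. Hard Problems

We return to the original algorithm. In this chapter $o(1)$ denotes a quantity that tends to zero as $\lambda\to\infty$, uniformly in $t$.

## 5.1 A toy problem

The proof of Theorem 4 allows for steps that oppose the best classifier on $U$. This does happen, and one unlabeled example is enough.

**Theorem 7.** *For every $L\ge2$ and $k\ge3$ there is a problem with $H^1=\dots=H^L$, $n_u=1$ and $\gamma\ge1-2/k$ that has the following property. For all sufficiently large $\eta$, AgreementBoost with exact learners has $\theta(g_t)\le1/3$ for all $t\ge1$. Hence the constants $1/3$ and $9$ in Theorem 4 cannot be improved.*

*Proof.* The labeled examples are the cells of a table with $k+3$ rows and $k$ columns, all labeled $+1$. Let $u$ be the unlabeled example. The hypotheses are the following and their negations.

- The *row hypothesis* $h_i$, for $i=1,2,3$, is $-1$ on row $i$. It is $+1$ elsewhere, including at $u$.
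- The *column hypothesis* $h'_j$, for $j\le k$, is $-1$ on column $j$ and at $u$. It is $+1$ elsewhere.

The average of the column hypotheses shows that $\gamma\ge1-2/k$.

We prove by induction that only $h_1,h_2,h_3$ are chosen. This suffices for the bound on $\theta$, since the values of $g^l$ on the first three rows then average to $g^l(u)/3\le|g^l|/3$. Theorem 4 then gives $K\ge9\lambda(L-1)$, and we may let $k\to\infty$.

Suppose the claim holds before step $t$. Since $F\le F_0$, all steps and all deviations $g^l(u)-\bar g(u)$ are $O(\lambda^{-1/2})$. The best row hypothesis is always one with the smallest coefficient so far. So the three coefficients of each ensemble differ by $o(1)$. Put $z=\bar g(u)$ and

$$A(z)=ke^{-z/3}+k^2e^{-z},\qquad B(z)=3ke^{-z/3}+k^2e^{-z}.$$

Then $E^l=(1+o(1))B(z)$, and the loss is spread equally over the columns. Let $P_t$ be the value of $2\lambda e^V(\bar g-g^{l_t})$ at $u$. The edges at step $t$ are

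$$G^{l_t}(h_i)=(1+o(1))A(z_t)+P_t,\qquad G^{l_t}(h'_j)=(1-2/k)E^{l_t}_t-P_t.$$

Each $h_i$ beats each $-h'_j$. If it also beats $h'_j$, its edge is positive, and a row hypothesis is chosen. It is therefore enough to show that

$$2P_t-\big[(1-2/k)B(z_t)-A(z_t)\big]\ge cA(z_t)\tag{5.1}$$

for some $c>0$ independent of $t$ and $\lambda$.

Put $m_s=g^{l_s}_{s+1}(u)$, with $m_s=0$ for $s<0$. After step $s<t$ the chosen hypothesis has edge zero, so

$$m_s=\frac{m_{s-1}+\dots+m_{s-L+1}}{L-1}+c_s,\qquad \kappa c_s=(1+o(1))A(z_s).$$

Solving this recurrence gives

$$P_t=(1+o(1))\kappa\Big(\frac{m_{t-1}+\dots+m_{t-L+1}}{L-1}-m_{t-L}\Big)=(1+o(1))\kappa\sum_{n=1}^tq_nc_{t-n},$$

where

$$\sum_nq_n\zeta^n=\frac{\pi(\zeta)-\zeta^L}{1-\pi(\zeta)},\qquad \pi(\zeta)=\frac{\zeta+\dots+\zeta^{L-1}}{L-1}.$$

The only zero of $1-\pi$ in the closed unit disc is the simple zero at $1$, and it cancels. So $q_n$ decays geometrically. Since $\pi'(1)=L/2$, the partial sums $Q_t=q_1+\dots+q_t$ tend to $1$. They are also non-negative. Indeed, if every $c_s$ equals $1$, the sequence $m_s$ is non-decreasing, and $Q_t$ is the bracket in the formula for $P_t$.

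Now $|A'|\le A$, and $z$ moves by $o(1)$ per step. It follows that

$$P_t=(Q_t+o(1))A(z_t).$$

Choose $t_0$ such that $Q_t\ge1-1/k$ for $t\ge t_0$. For these $t$, (5.1) follows from $B\le3A$. For $t<t_0$ we have $z_t=o(1)$. The square bracket in (5.1) is then $-6+o(1)$, while $P_t\ge-o(1)$. So (5.1) holds in both cases. □

AdaBoost alone attains a margin tending to $1$ on this table as $k\to\infty$, by the bound $-\ln(1-\gamma^2)/\ln\frac{1+\gamma}{1-\gamma}$ of [6]. Adding a duplicate learner thus loses two thirds of the margin.

## 5.2 Unlimited unlabeled examples

The generalization bound of [1] asks for many unlabeled examples. We now take this to the limit. Let $\mathbf E$ be the expectation under a distribution, keep $\lambda$ fixed, and allow countable hypothesis spaces.

We prescribe a self-similar path for the disagreement and build the hypotheses from the path. This idea comes from lower bounds for matching pursuit [15, 16]. Here the hypotheses must in addition be binary, and the run must start from perfect agreement.

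**Lemma 8.** *Let $p\ge3$ and $c(b)=p\max(1,b)^{-2p-1}$. There are centered random variables $X_b$, $b\ge0$, on a probability space $\Omega$, with $X_0=0$. They are continuous and piecewise smooth in $b$, and they and their right derivatives $X'_b$ are uniformly bounded. For $b\ge1$ they satisfy:*

1. *$|X_b|\le2b^{-p}$ and $\mathbf EX_b^2=b^{-2p}$;*
2. *$|\mathbf EX_bX'_s|\le e^{2/p}c(b)$ for all $s\ge0$;*
3. *$-\mathbf EX_bX'_s=(1+O(s-b))c(b)$ for $b\le s\le b+1$, uniformly in $b$.*

*Proof.* Put $v=p(p+1)$. Let $\xi$ be normal with mean $0$ and variance $2v$, and let $\varphi$ be independent and uniform on $[0,2\pi)$. Define

$$X_b=2^{3/4}e^{-\xi^2/(8v)}\,b^{-p}\cos(\xi\ln b+\varphi)\quad(b\ge1),\qquad X_b=bX_1\quad(b<1).$$

The boundedness claims are immediate. For $b,s\ge1$,

$$\mathbf EX_bX_s=(bs)^{-p}\exp\big(-\tfrac v2\ln^2(b/s)\big),$$

which gives item 1. Differentiating in $s$ gives

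$$-\mathbf EX_bX'_s=c(b)\,\phi\big((p+1)\ln(b/s)\big),\qquad \phi(x)=(1-x)\exp\Big(x-\frac{px^2}{2(p+1)}\Big).$$

Item 3 follows from $\phi(0)=1$. The function $\phi$ vanishes at infinity, and its critical points are $0$ and $2+1/p$. At the second,

$$|\phi|=(1+1/p)\exp\frac{2p+1}{2p(p+1)}\le e^{2/p}.$$

This proves item 2 for $s\ge1$. For $s<1$ we have $X'_s=X_1$, and maximizing over $b$ gives $0<\mathbf EX_bX_1/c(b)\le e^{(p+1)/(2p)}/p<1$. □

**Theorem 9.** *For every $\delta<1$ there is an $\varepsilon>0$ such that the following holds for all sufficiently large $\lambda$. There is a problem with two learners, one labeled example, a distribution of unlabeled examples, and a correct hypothesis common to both spaces, so that $\gamma=1$. On it, a run of AgreementBoost with $\delta$-learners has*

$$F_t\to0\qquad\text{but}\qquad|\theta(g_t)|=O(t^{-\varepsilon}).$$

*Proof.* Fix $p\ge3$ with $e^{-2/p}>\delta$. The labeled example is $(x,+1)$. The unlabeled examples are pairs $(\omega,\zeta)\in\Omega\times[0,1]$, with $\zeta$ uniform and independent of $\omega$. Here $\kappa=\lambda$ and $F_0=2$, so every step is at most $\bar\alpha=2/\sqrt\lambda$. Put

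$$r_t=g^1_t-g^2_t,\qquad b_t=\sum_{s<t}\alpha_s,\qquad R_t=X_{b_t}/\lambda,\qquad C_t=c(b_t)/\lambda.$$

We describe a hypothesis by a pair $(\sigma,k)$. Its value at $x$ is $\sigma$. On unlabeled examples it equals $-k$ for learner 1 and $k$ for learner 2. A step along it changes $r$ to $r-\alpha k$ there. By (2.1), its edge is

$$\sigma E^l+\lambda\,\mathbf E\big[re^{r^2/4}k\big].\tag{5.2}$$

*Construction.* We choose $(\sigma_t,k_t)$ inductively, keeping two properties:

- $\mathbf E[r_t\mid\omega]=R_t$;
- for each $\omega$, any two values of $r_t(\omega,\cdot)$ differ by at most $2\bar\alpha$.

Let $\sigma_t=+1$ if $E^{l_t}_t>C_t/\lambda$, and $\sigma_t=-1$ otherwise. For a trial step $a\in[0,\bar\alpha]$, put

$$m_a=\frac{X_{b_t}-X_{b_t+a}}{\lambda a},$$

extended continuously to $a=0$. It is uniformly $O(1/\lambda)$. For each $\omega$, order $[0,1]$ by the value of $r_t(\omega,\zeta)$, breaking ties by $\zeta$. Let $k$ be $+1$ on the top part of measure $(1+m_a(\omega))/2$, and $-1$ on the rest. Then $\mathbf E[k\mid\omega]=m_a$.

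This $k$ depends continuously on $a$ in $L^1$. By strong convexity, the line-search step along $(\sigma_t,k)$ is continuous in $a$ too. That step lies in $[0,\bar\alpha]$, so it equals $a$ for some $a$. Take the corresponding $k$ as $k_t$.

The first property is then preserved. So is the second: a difference between two points of the same part is unchanged, and a difference $d\in[0,2\bar\alpha]$ between the two parts becomes $d-2\alpha_t$.

Let $H^l$ consist of the constant $1$, the hypotheses used by learner $l$, and their negations.

*The choices are those of $\delta$-learners.* Fix $t$, and put $z=r_t-R_t$. Then $\mathbf E[z\mid\omega]=0$ and $|z|\le2\bar\alpha$. By construction there is a threshold $\tau(\omega)$ with $(z-\tau)k_t=|z-\tau|$. Put $J_t=\lambda\mathbf E|z-\tau|$. Since $\tau=-\mathbf E[z-\tau\mid\omega]$, we have $\lambda\mathbf E|\tau|\le J_t$ and $\lambda\mathbf E|z|\le2J_t$.

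We split the second term of (5.2) into three parts.

1. The nonlinear part is at most $\lambda\mathbf E|r_t|^3\le4\lambda\mathbf E|R_t|^3+4\lambda\mathbf E|z|^3$ in absolute value. This is $o(C_t+J_t)$, because $3p\ge2p+1$.
2. For any $s$, we have $\mathbf Ezk_s=\mathbf E(z-\tau)k_s+\mathbf E[\tau\,\mathbf E(k_s\mid\omega)]$. Hence $\lambda|\mathbf Ezk_s|\le(1+o(1))J_t$, while $\lambda\mathbf Ezk_t\ge(1-o(1))J_t$.
3. The function $\lambda\mathbf E(k_s\mid\omega)$ is an average of $-X'$ over $[b_s,b_{s+1}]$. If $b_t\ge1$, Lemma 8 gives $\lambda|\mathbf ER_tk_s|\le e^{2/p}C_t$ and $\lambda\mathbf ER_tk_t=(1+o(1))C_t$. If $b_t<1$, these terms and $C_t$ are $O(1/\lambda)$, which is negligible against $E^{l_t}_t\ge1/e$.

For the constant hypotheses, parts 2 and 3 vanish. Also, $\sigma_t=-1$ only when $E_t^{l_t}\le C_t/\lambda$.

Put $M_t=E^{l_t}_t+C_t+J_t$. Every edge is at most $(e^{2/p}+o(1))M_t$, and the chosen edge is at least $(1-o(1))M_t$. For large $\lambda$ their ratio exceeds $\delta$.

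*The cost tends to zero.* The second derivative (2.2) is at most $2\lambda$ along each step, so $\alpha_t\ge M_t/(4\lambda)$. By (2.3) the steps tend to zero, and hence $M_t\to0$. It follows that $E_t\to0$, $b_t\to\infty$ and $\mathbf E|r_t|\to0$. As $r_t$ is bounded, $F_t\to0$. Moreover $b_{t+1}-b_t\ge c(b_t)/(4\lambda^2)$, which gives $b_t=\Omega(t^{1/(2p+2)})$.

*The margin tends to zero.* The value $g^l(x)$ increases only when $E^l>C_t/\lambda$, and $C_t$ is non-increasing. So for large $t$,

$$-\ln2\le g^l_t(x)\le\ln(\lambda/C_t)+\bar\alpha=O(\ln b_t).$$

On the other hand, $\mathbf EX_{b_t}r_t=b_t^{-2p}/\lambda$, while $|\mathbf EX_{b_t}h|\le e^{2/p}C_t$ for every hypothesis $h$. Therefore

$$|g^1_t|+|g^2_t|\ge e^{-2/p}\,b_t/p,$$

however the ensembles are represented. Thus $|\theta(g_t)|=O(\ln b_t/b_t)$, and any $\varepsilon<1/(2p+2)$ will do. □

The theorem has a consequence for finite samples. Keep only the constants and the hypotheses of the first $t$ steps, with their negations. They cut the unlabeled space into finitely many cells, whose probabilities a finite sample can approximate. The steps depend continuously on these probabilities, and the inequalities for $\delta$-learners are strict. So a finite problem reproduces the first $t$ steps as closely as we like. The time that Theorem 4 needs to take effect therefore has no bound in terms of $n_s$, $L$, $\gamma$, $\delta$ and $\eta n_u$ alone.

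## 5.3 Letting the agreement weight vary

Leskes suggests changing $\eta$ during the run. One way to do so is to descend

$$\Psi=\ln E+\mu L\,\mathbf EV,\qquad \mu>0.$$

Its edges are proportional to those in (2.1), with $\lambda=\mu E$ and the factor $e^V$ dropped. At each step, query all $L$ learners and take the returned hypothesis with the largest edge $G$ for $\Psi$. Add it with coefficient $\alpha=G/(1+2\mu)$. The usual smooth-margin argument [8, 17] then applies.

**Proposition 10.** *Let $b_t=\frac1L\sum_{s<t}\alpha_s$, which bounds the mean weight of the ensembles. For any unlabeled sample or distribution, and all $t$,*

$$b_t\ge\frac{\delta\gamma t}{(1+2\mu)L^2},\qquad E_t\le Ln_se^{-\delta\gamma b_t/2},\qquad \mathbf EV_t\le\frac{b_t}{\mu L}.$$

*Proof.* Along an agreeing team $w$ of weight $1$, $\Psi$ falls at rate at least $\theta(w)$, and $\sum_l|w^l|\le L$. Hence $G\ge\delta\gamma/L$, which gives the first bound. The second derivative of $\Psi$ along a hypothesis is at most $1+2\mu$. So each step lowers $\Psi$ by at least $\alpha G/2$, which gives the second bound. Finally, $E_t\ge Ln_se^{-b_t}$ by Jensen's inequality, and $\Psi_t\le\ln(Ln_s)$. These give the third. □

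After division by $b_t$, the ensembles have margin at least $\delta\gamma/2-O(1/t)$ and variance $O(1/t)$. The constants do not depend on the number of unlabeled examples.

# Chapter 6. Summary and Conclusions

On a finite sample, AgreementBoost does supply the margin that its generalization bound requires. Taking turns can cost two thirds of the best agreeing margin, and no more. The agreement weight does not enter this guarantee, but it scales the asymptotic cost linearly. The guarantee is lost when the learners optimize fully, and it is not uniform in the number of unlabeled examples.

Three matters remain open.

1. Theorem 9 covers every $\delta<1$, but not exact learners. It also concerns the margin only, and does not show a large test error.
2. Theorem 7 shows that $\delta/(2+\delta)$ is sharp at $\delta=1$. We have not proved this for smaller $\delta$.
3. We have treated only the exponential cost, whereas [1] allows other convex increasing costs.
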